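# Learning Power Spectrum Maps from Quantized Readings: The Price of the Frequency Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power spectral density (PSD) maps can be learned from filtered power readings quantized to a few bits. This paper determines how many readings are needed when filters and thresholds are fixed in advance, for maps with Hölder smoothness $s$ in $d$ spatial dimensions and $r$ in frequency. With noiseless one-bit readings at chosen sites, a map of total power with root-mean-square error $\delta$ costs order $\delta^{-1-d/s}$ readings. Resolving frequency multiplies this cost by $\delta^{-3/(2r)}$ with pseudo-random wideband filters, and by $\delta^{-1/r}$ with the best possible filters. If sensors subtract two output powers before quantizing and $r>1$, the factor is only a constant. Matching bounds are proved for every quantizer resolution and Gaussian noise level, apart from logarithmic gaps for subtracting sensors at $r\in\{1,3/2\}$. Sharp rates are also obtained when each sensor sends one noiseless bit from an independent uniform location. The wideband exponent then increases if $s<d/2$.

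## I. Introduction

PSD maps describe how radio power is spread over space and frequency, and they guide spectrum reuse and interference management. Romero, Kim, Giannakis, and López-Valcarce [1] showed that very simple sensors suffice to build them. Each sensor filters its input, measures the output power, and reports a few bits. Following the frugal sensing scheme of [2], the filters may have pseudo-random taps, so that every reading involves the whole band. The sensors are then no more complex than those used to map total power. It remains to be seen how many more readings they need.

Several related problems have been studied. Likelihood methods and adaptive thresholds for a single PSD appear in [3]. Recovery guarantees for quantized radio maps are given in [4], under tensor and generative models in which sensors report every frequency bin. Interpolation errors for power maps are bounded in [5]. Estimating a function from threshold comparisons of its *point values* is the classical boundary-fragment problem [6]. In finite dimension $D$, consistent and recursive reconstruction attain squared error of order $n^{-2}$ from $n$ dithered readings [7], [8], with a constant of order $D^3$ for consistent reconstruction from random unit vectors [8]. To our knowledge, no minimax rate is available for PSD maps when filters and thresholds can be designed.

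This paper provides such rates. For noiseless one-bit readings and non-adaptive designs, error $\delta$ requires order $\delta^{-e}$ readings, with $e$ as follows.

| Target and sensors | Exponent $e$ |
|---|---|
| PSD map, wideband filters, random sites | $1+\frac ds+\frac1r\max\{\frac32,\,1+\frac d{2s+d}\}$ |
| PSD map, wideband filters, chosen sites | $1+\frac ds+\frac3{2r}$ |
| PSD map, best single filters | $1+\frac ds+\frac1r$ |
| PSD map, difference of two filters, $r\ne1$ | $\frac ds+\max\{1,\frac1r\}$ |
| Power map | $1+\frac ds$ |

These exponents delimit the possible improvements on [1]. With wideband filters, no kernel, estimator, or threshold placement beats the first two rows. Redesigning the filters reaches the third row and no further. Adding a subtraction reaches the fourth, which for $r>1$ equals the cost of a power map.

The last row is the rate of [6], and the third is its analogue with one more coordinate. The new results are that no power filter beats the third row, that wideband filters are polynomially worse, and that subtraction is polynomially better. The joint dependence on resolution and noise is also determined.

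The mechanism is that a power filter has a nonnegative response. Every reading therefore carries the unknown overall level, and fixed thresholds must cover the range of that level. The cost of an unknown range is familiar in one-bit mean estimation [9]. A related penalty for nonnegative sensing arises under Poisson noise [10], and differencing in radiometry goes back to Dicke [11].

Sec. II sets up the problem. Sec. III states the main theorem and proves its lower bounds, and Sec. IV attains them. Sec. V treats random deployments, and Sec. VI concludes.

**Notation.** The relations $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants that depend only on $d,s,r$. With $k=\lceil s\rceil-1$, the norm $\|\cdot\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. Entropy $H$, binary entropy $H_b$, and mutual information $I$ are in nats. The projection of $z$ onto $[-A,A]$ is $[z]_A$.

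## II. System Model and Problem Statement

Let $x\in[0,1]^d$ denote location and $f\in\mathbb R/\mathbb Z$ normalized frequency. The PSD map belongs to

$$\mathcal F:=\{\Gamma\ge0:\ \|\Gamma(\cdot,f)\|_{C^s}\le1,\ \|\Gamma(x,\cdot)\|_{C^r}\le1\ \text{ for all }x,f\},$$

where $s,r>0$. The power map is $P(x):=\int\Gamma(x,f)\,df$.

Reading $i$ has a location $x_i$, a nonzero weight $w_i\in L^2$, and $R-1\ge1$ thresholds. The sensor forms

$$\hat p_i=p_i+\sigma\|w_i\|_2\,\eta_i,\qquad p_i:=\int w_i(f)\Gamma(x_i,f)\,df, \tag{1}$$

where the $\eta_i$ are independent standard normal variables. It reports the number $y_i$ of thresholds not exceeding $\hat p_i$.

The locations, weights, and thresholds form the *design*, which the fusion center knows. The design may be random, with arbitrary dependence among its parts, but it depends on neither $\Gamma$ nor the noise. Locations may repeat. Three nested classes are compared.

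- **Differential ($\pm$):** $w_i$ is arbitrary. The sensor subtracts the output powers of two filters, whose power responses are the positive and negative parts of $w_i$.
- **Single-filter ($+$):** $w_i=|G_i|^2\ge0$, as in [1]. Rescaling the thresholds allows the normalization $\|w_i\|_1=1$.
- **Wideband (wb):** $w_i\ge0$, $\|w_i\|_1=1$, and $\mathbb E\|w_i\|_2^2\le4$.

The wideband class contains pseudo-random filters of any length (Sec. IV-B), as well as ideal filters passing at least a quarter of the band.

The *problem* is to find the least numbers of readings $n_\pm$, $n_+$, and $n_{\rm wb}$ for which some design in the class and some estimator satisfy

$$\sup_{\Gamma\in\mathcal F}\mathbb E\|\hat\Gamma-\Gamma\|_2^2\le\delta^2 .$$

The corresponding number for estimating $P$, with arbitrary weights, is $n_{\rm pow}$.

**Remark 1 (Noise).** A power estimate from $T$ samples has variance approximately $T^{-1}\int w^2\Gamma^2$. Model (1) idealizes this error as Gaussian with a variance that does not depend on $\Gamma$, so $\sigma^2$ plays the role of $1/T$.

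**Remark 2 (Scope).** Uniform, nonuniform, and dithered quantizers are covered. Adaptive thresholds and quantizers whose cells are not intervals are outside the model.

## III. Limits on Learning PSD Maps

Define

$$S:=\delta^{-d/s},\qquad K:=\delta^{-1/r},\qquad \nu_0:=1+\frac\sigma\delta,\qquad \nu:=1+\frac{\sigma\sqrt K}\delta .$$

Here $S$ and $K$ count the spatial cells and the frequency bands that must be resolved.

**Theorem 1.** *For $\delta\le\delta_0(d,s,r)$, uniformly over $R\ge2$ and $\sigma\ge0$,*

$$n_{\rm wb}\asymp S\Big(K\nu^2+\frac{K^{3/2}\nu}{R\delta}\Big), \tag{2}$$

$$n_+\asymp S\Big(K\nu^2+\frac{K\nu}{R\delta}\Big), \tag{3}$$

$$n_\pm\asymp S\Big(K\nu^2+\frac{\nu_0}{R\delta}\Big)\quad\text{if } r\notin\{1,\tfrac32\}, \tag{4}$$

$$n_{\rm pow}\asymp S\Big(\nu_0^2+\frac{\nu_0}{R\delta}\Big). \tag{5}$$

*If $\sigma=0$, then (4) also holds for $r=3/2$. In the remaining cases, the lower bound in (4) holds, and the upper bound holds with an extra factor $\log^2(1/\delta)$.*

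The term $SK\nu^2$ is the cost of a PSD map from unquantized readings. Thus (4) says that differential sensors pay only for the harder of two easier tasks: a PSD map without quantization, and a power map with it.

The rest of this section proves the lower bounds.

### A. Information in one reading

An unknown offset limits what fixed thresholds can reveal, even if the offset is disclosed afterwards.

**Lemma 1.** *Let $\theta$ be a vector of independent uniform signs, $T$ uniform on an interval of length $\rho$, and $\eta$ standard normal, all independent. Fix a vector $c$ of norm $v>0$, a number $\varsigma\ge0$, and $R-1$ thresholds. If $y$ counts the thresholds not exceeding $T+c^\top\theta+\varsigma\eta$, then*

$$I(\theta;y\mid T)\lesssim\frac{Rv}{\rho}\cdot\frac{v}{v+\varsigma}.$$

**Proof:** See Appendix A. ∎

### B. Lower bounds

Fix nonzero smooth functions $\beta$ and $\chi$, bounded by one in absolute value and supported in $(0,1)^d$ and $(0,1)$, with $\int\chi=0$. Split space into cubes $Q$ of side $h$ and the band into $K'$ equal intervals. Let $\beta_Q$ and $\chi_k$ be the rescaled copies on these sets, and consider

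$$\Gamma(x,f)=Z+a\sum_{Q,k}\theta_{Q,k}\,\beta_Q(x)\chi_k(f),\qquad a:=\Lambda\delta . \tag{6}$$

Here $Z$ is uniform on $[1/4,1/2]$, the $\theta_{Q,k}$ are independent uniform signs, and $\Lambda$ is a large constant.

The second term has Hölder norms $O(ah^{-s})$ in space and $O(aK'^r)$ in frequency. Choose $h\asymp a^{1/s}$ and $K'\asymp a^{-1/r}$ so that both norms are at most $1/8$. Then $\Gamma\in\mathcal F$, and the number of signs is $m\asymp SK$.

The functions $\beta_Q\chi_k$ are orthogonal, with squared norm $c_0/m$, where $c_0:=\|\beta\|_2^2\|\chi\|_2^2$. Projecting $(\hat\Gamma-Z)/a$ onto them gives coefficients $\hat\theta$ with

$$\|\hat\Gamma-\Gamma\|_2^2\ge c_0a^2\|\hat\theta-\theta\|^2/m . \tag{7}$$

Let $\mathcal G$ be side information that is independent of $\theta$ and includes $Z$ and the design. Let $\mathcal E$ be an event determined by $\mathcal G$, of probability at least $1/2$. Suppose the risk is at most $\delta^2$ and $\Lambda^2\ge8/c_0$. By (7), the signs of $\hat\theta$ have average error probability at most $1/4$ given $\mathcal E$. Applying Fano's inequality to each sign yields

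$$I(\theta;y\mid\mathcal G,\mathcal E)\ge m\big(\log2-H_b(1/4)\big)\ge m/8 . \tag{8}$$

In this section, $\mathcal G$ consists of $Z$ and the design, and $\mathcal E$ is the sure event. The reports are independent given $(\theta,\mathcal G)$, so

$$\sum_i I(\theta;y_i\mid\mathcal G)\gtrsim SK. \tag{9}$$

Under (6), $p_i=Z\int w_i+c_i^\top\theta$, where $c_i$ has entries $a\beta_Q(x_i)\int w_i\chi_k$. Only one cube contributes, and the $\chi_k$ have disjoint supports of length at most $1/K'$. Hence

$$v_i:=\|c_i\|\le a\min\big\{\|w_i\|_1,\ \|w_i\|_2/\sqrt{K'}\big\}. \tag{10}$$

In particular, the noise level $\varsigma_i:=\sigma\|w_i\|_2$ satisfies $\varsigma_i\gtrsim(\nu-1)v_i$.

*1) Nonnegative weights.* With $\|w_i\|_1=1$, Lemma 1 applies with $\rho=1/4$ and gives

$$I(\theta;y_i\mid\mathcal G)\lesssim R\,\mathbb Ev_i/\nu.$$

By (10), $\mathbb Ev_i\lesssim\delta$ in general, and $\mathbb Ev_i\lesssim\delta/\sqrt K$ for wideband designs. Substituting into (9) gives the second terms of (3) and (2).

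*2) Arbitrary weights, with or without quantization.* For $\sigma>0$, the Gaussian channel bound gives

$$I(\theta;\hat p_i\mid\mathcal G)\le\mathbb E\big[v_i^2/(2\varsigma_i^2)\big]\lesssim(\nu-1)^{-2}.$$

Hence $n\gtrsim SK(\nu-1)^2$.

To show also that $n\gtrsim SK$, take $\theta$ uniform on $[-1,1]^m$ and suppose $n\le k:=\lfloor m/2\rfloor$. Disclose the projection of $\theta$ onto a $k$-dimensional subspace containing all the $c_i$. The readings then add no information. Bound the differential entropy of this projection, and the conditional entropy of the complementary one, by their Gaussian values:

$$m\log2\le\frac k2\log\frac{2\pi e}3+\frac{m-k}2\log\frac{2\pi e\,\mathbb E\|\hat\theta-\theta\|^2}{m-k}.$$

Thus $\mathbb E\|\hat\theta-\theta\|^2/m$ exceeds a positive absolute constant. By (7), the risk exceeds $\delta^2$ if $\Lambda$ is large. Together, the two bounds give $n\gtrsim SK\nu^2$.

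*3) Power maps.* Repeat the construction with $K'=1$ and $\chi\equiv1$, so that $\Gamma=P$ and $m\asymp S$. Readings with $\int w_i=0$ carry no information. The others satisfy

$$v_i\le a\Big|\int w_i\Big|,\qquad \varsigma_i\ge\sigma\Big|\int w_i\Big|,\qquad \rho=\frac14\Big|\int w_i\Big|.$$

The arguments of 1) and 2) now give the lower bound in (5), for weights of either sign. Integrating a PSD estimate over frequency does not increase its error, so $n_\pm\ge n_{\rm pow}$. Combined with 2), this proves the lower bound in (4) for every $r$. ∎

**Remark 3 (Other protocols).** By (8), every protocol must deliver order $SK$ bits, even an interactive one. For $r<1$, $R=2$, and $\sigma=0$, non-adaptive differential sensors attain this limit.

### C. Finitely many known channels

In the basis expansion model of [1], a reading is $p_i=\phi_i^\top l(x_i)$, where $l$ collects the powers of $M$ channels. The experiments there draw $\phi_i$ uniformly from $[0,1]^M$.

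**Corollary 1.** *Let each $l_k$ be nonnegative with $\|l_k\|_{C^s}\le1$, and let $R=2$, $\sigma=0$, and $\delta\le\delta_0$. Require $M^{-1}\sum_k\mathbb E\|\hat l_k-l_k\|_2^2\le\delta^2$ in the worst case. Vectors $\phi_i$ uniform on $[0,1]^M$ need $n\gtrsim SM^{3/2}/\delta$. Arbitrary nonnegative vectors need $n\gtrsim SM/\delta$, and coordinate vectors attain this bound.*

**Proof:** Identify $l(x)$ and $\phi_i$ with step functions on $M$ equal bands. Repeat step 1) with $K'=M$ and with the band indicators as $\chi_k$.

For uniform $\phi$, Chebyshev's inequality gives $\mathbb P\{\|\phi\|_1<M/4\}\le4/(3M)$. The ratio $\|\phi\|_2/\|\phi\|_1$ is at most one on this event and at most $4/\sqrt M$ outside it. Hence $\mathbb Ev_i\lesssim\delta/\sqrt M$ after normalization, as required.

For the upper bound, apply (5) to each channel. ∎

When channels can be isolated, mixing them at random therefore costs at least a factor of order $\sqrt M$.

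## IV. Online Algorithm

This section proves the upper bounds of Theorem 1. Split space into cubes of side $h\asymp\delta^{1/s}$. In each cube, place sensors at a rescaled copy of a fixed unisolvent set for polynomials of degree less than $\lceil s\rceil$. The Lagrange polynomials are bounded, and interpolating $\Gamma(\cdot,f)$ incurs error $O(h^s)$.

It therefore suffices to estimate $\Gamma(x,\cdot)$ with mean-square error $O(\delta^2)$ at each of $O(S)$ sites. Replacing $\delta$ by a constant multiple then gives error at most $\delta^2$.

### A. A recursion for quantized readings

Suppose that a reading $p$ with weight $w$ is known to lie in $[-A,A]$. Set $\varsigma:=\sigma\|w\|_2$, $B:=A+\varsigma$, and $\Delta:=2B/(R-1)$. Use the thresholds

$$-B+(k-U)\Delta,\qquad k=1,\dots,R-1,$$

with a fresh $U$ uniform on $[0,1]$. Let $q(z)$ equal $-B$ plus $\Delta$ times the number of thresholds not exceeding $z$. The report determines $q(\hat p)$.

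Given a feature vector $\psi$ and an iterate $\theta_t$, form the prediction $\tilde p:=\psi^\top\theta_t$. Simulate a standard normal $\eta'$ and update

$$\theta_{t+1}=\theta_t+\mu_tz_t\psi,\qquad z_t:=q(\hat p)-q([\tilde p]_A+\varsigma\eta')+[\tilde p]_A-\tilde p . \tag{11}$$

As in [7] and the online rule of [1], a noiseless reading causes no correction when an in-range prediction falls in the reported cell. The variance of the update thus shrinks with the error.

**Proposition 1.** *Let $(w,\psi)$ be a random pair whose reading satisfies $p=\psi^\top\theta\in[-A,A]$ for an unknown $\theta\in\mathbb R^D$. Suppose that*

$$\mathbb E\psi\psi^\top=I_D,\qquad \mathbb E(\psi^\top u)^4\le81\|u\|^4\ \text{ for all }u,\qquad \mathbb E\|w\|_2^4\le100.$$

*For every $\varepsilon>0$, recursion (11), suitably initialized, attains $\mathbb E\|\hat\theta-\theta\|^2\le\varepsilon^2$ with*

$$n\lesssim D\Big(1+\frac\sigma\varepsilon\Big)\Big(1+\frac\sigma\varepsilon+\frac A{R\varepsilon}\Big) \tag{12}$$

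*readings. The pairs used are independent copies of $(w,\psi)$, except that the first $O(D)$ are conditioned on an event of probability at least $1/2$ that involves only their features.*

**Proof:** See Appendix B. ∎

Taking $w\equiv1$, $\psi=1$, $A=1$, and $\varepsilon=\delta$ proves the upper bound in (5).

### B. Pseudo-random filters

Let the taps $g_0,\dots,g_{L-1}$ be independent and uniform on $\{(\pm1\pm\mathrm i)/\sqrt{2L}\}$. Their autocorrelations $a_k:=\sum_lg_{l+k}\bar g_l$ satisfy $a_0=1$. The law of each tap is invariant under multiplication by $\mathrm i$, so for $1\le k,k'<L$,

$$\mathbb Ea_k=\mathbb Ea_ka_{k'}=0,\qquad \mathbb Ea_k\bar a_{k'}=\mathbf 1_{\{k=k'\}}\frac{L-k}{L^2}.$$

Let $e_1,e_2,\dots$ be the nonconstant real orthonormal trigonometric functions, with $e_k$ of frequency $\lceil k/2\rceil$. Then

$$w=|G|^2=1+\sum_{k=1}^{2L-2}\lambda_k\xi_ke_k,\qquad \lambda_k^2=\frac{L-\lceil k/2\rceil}{L^2},$$

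where the random variables $\xi_k$ are centered and orthonormal. In particular, $\|w\|_1=1$ and $\mathbb E\|w\|_2^2<2$. With $\gamma_k(x):=\int e_k(f)\Gamma(x,f)\,df$, the reading is

$$p=P(x)+\sum_k\lambda_k\gamma_k(x)\xi_k . \tag{13}$$

Each $\xi_k$ is a quadratic polynomial in independent signs. Bonami's lemma [12, Ch. 9] states that $\mathbb EX^4\le81(\mathbb EX^2)^2$ for every polynomial $X$ of degree at most two in independent uniform signs. It gives the fourth-moment condition for $\psi=(1,\xi_1,\dots,\xi_{2L-2})$, as well as $(\mathbb E\|w\|_2^4)^{1/2}\le1+9\sum_k\lambda_k^2\le10$.

Proposition 1 therefore applies with $A=1$. Its conditioning at most doubles $\mathbb E\|w\|_2^2$, so the design remains wideband.

Take $L=2\lceil K\rceil$ and $\varepsilon=\delta/\sqrt K$. For $k\le L$ one has $\lambda_k^2\ge1/(2L)$. Dividing by $\lambda_k$ recovers these $\gamma_k$ with total mean-square error $O(L\varepsilon^2)=O(\delta^2)$. By Jackson's theorem, the remaining Fourier terms have norm $O(K^{-r})=O(\delta)$. Now (12) gives the upper bound in (2).

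### C. Band-pass and differential filters

Let $V_j$ consist of the functions that are polynomials of degree less than $\lceil r\rceil$ on each dyadic interval of length $2^{-j}$. Choose $J$ with $2^J\asymp K$, so that $\Gamma(x,\cdot)$ lies within $O(\delta)$ of $V_J$.

Take orthonormal bases of $V_0$ and, interval by interval, of each $V_j\ominus V_{j-1}$, as in [13]. Level $j$ has $O(2^j)$ functions $\omega$. For $j\ge1$, each is supported on an interval of length $2^{1-j}$ and is orthogonal to polynomials of degree less than $\lceil r\rceil$.

Write $\omega=\omega_+-\omega_-$. Since $\|\omega\|_1\lesssim2^{-j/2}$, boundedness of $\Gamma$ and Taylor's theorem give

$$\Big|\int\omega_\pm\Gamma\,df\Big|\lesssim2^{-j/2},\qquad \Big|\int\omega\,\Gamma\,df\Big|\lesssim2^{-j/2}\,2^{-jr}. \tag{14}$$

Estimate each level-$j$ coefficient to accuracy

$$\varepsilon_j:=2^{-j/2}\delta/\ell_j,\qquad \ell_j:=1+\min\{j,J-j\}.$$

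The total mean-square error is $O(\sum_j\delta^2/\ell_j^2)=O(\delta^2)$. For fixed $b\ne0$ and $k\ge0$, geometric summation gives

$$\sum_{j=0}^J2^{bj}\ell_j^k\lesssim1+K^b . \tag{15}$$

*Subtracting after quantization.* Apply Proposition 1 with $\psi=1$ to $\omega_+$ and $\omega_-$ separately, using the first range in (14). By (12) and (15), the number of readings per site is at most a constant times

$$\sum_j2^j\Big(1+\frac\sigma{\varepsilon_j}\Big)\Big(1+\frac\sigma{\varepsilon_j}+\frac{\ell_j}{R\delta}\Big)\lesssim K\nu^2+\frac{K\nu}{R\delta}.$$

This proves (3).

*Subtracting before quantization.* Apply Proposition 1 to $\omega$ itself, using the second range in (14). The count becomes at most a constant times

$$K\nu^2+\frac1{R\delta}\sum_j2^{j(1-r)}\ell_j+\frac\sigma{R\delta^2}\sum_j2^{j(3/2-r)}\ell_j^2 .$$

For $r\notin\{1,3/2\}$, use (15) and $K^{-r}=\delta$. The last two terms are then at most a constant times

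$$\frac1{R\delta}+\frac KR+\frac\sigma{R\delta^2}+\frac{\sigma K^{3/2}}{R\delta}=\frac{\nu_0}{R\delta}+\frac{K\nu}R .$$

This proves (4). If $\sigma=0$, the term that excludes $r=3/2$ vanishes. In the exceptional cases, take $\ell_j=\sqrt{J+1}$ instead. The error remains $O(\delta^2)$, and each bound grows by at most $O(J^2)$. This completes the proof of Theorem 1. ∎

**Remark 4 (When the architecture matters).** For $\sigma=0$ and $r\ne1$, quantization stops affecting the order of $n$ once $R$ reaches $\sqrt K/\delta$, $1/\delta$, and $1/(K\delta)$ in (2), (3), and (4), respectively. The noiseless rates persist while $\sigma\lesssim\delta/\sqrt K$. For fixed $\sigma>0$ and $\delta\to0$, the three exponents coincide, although wideband designs still lose a factor of order $1+1/(R\sigma)$.

## V. One Bit per Randomly Placed Sensor

The designs of Sec. IV take many readings at each site. Call a design *scattered* if its locations are independent and uniform on $[0,1]^d$, and are also independent of all weights and thresholds. Every reading then comes from a different site. A superscript "sc" marks the corresponding counts.

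**Theorem 2.** *Let $R=2$, $\sigma=0$, and $\delta\le\delta_0(d,s,r)$. Then*

$$n^{\rm sc}_{\rm wb}\asymp\frac{SK^\alpha}\delta,\qquad \alpha:=\max\Big\{\frac32,\ 1+\frac d{2s+d}\Big\},$$

*and independent pseudo-random filters attain this order. The other rates are unchanged:*

$$n^{\rm sc}_{\rm pow}\asymp\frac S\delta,\qquad n^{\rm sc}_+\asymp\frac{SK}\delta,\qquad n^{\rm sc}_\pm\asymp S\Big(K+\frac1\delta\Big)\ \text{ for }r\ne1 .$$

**Proof:** See Appendix C. ∎

Informally, spectral detail of size $\delta$ moves a wideband reading by only $\delta/\sqrt K$. When $s<d/2$, the total power varies by more than this between neighboring informative sensors. Spatial fluctuations too small to matter in the final map then hide the spectrum.

The exponentially correlated shadowing of [14], used in [1], has critical smoothness $1/2$. For the class with $s=1/2$ and $d=2$, Theorem 2 gives $\alpha=5/3$.

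## VI. Conclusions

Minimax reading counts were obtained for Hölder PSD maps under non-adaptive threshold quantization. With noiseless one-bit readings at chosen sites, the best single filters improve on pseudo-random ones by a factor of order $\sqrt K$. Subtracting before quantization gains a further $\min\{K,1/\delta\}$ when $r\ne1$, which for $r>1$ removes the entire cost of resolving frequency. Random deployment widens the first gap when $s<d/2$.

The logarithmic factors at $r\in\{1,3/2\}$ remain open, as do the rates for scattered designs with noise or finer quantizers.

## Appendix A: Proof of Lemma 1

*Case $\varsigma\le v$.* The variable $W:=c^\top\theta+\varsigma\eta$ satisfies $\mathbb EW^4\le3(v^2+\varsigma^2)^2\le12v^4$. Since $H_b(u)\le2\sqrt{\min\{u,1-u\}}$, Markov's inequality gives

$$H_b(\mathbb P\{W\ge t\})\lesssim\min\{1,v^2/t^2\}.$$

The right side has integral $4v$. The report is a function of $R-1$ comparisons, and $T$ has density at most $1/\rho$. Hence $I(\theta;y\mid T)\le H(y\mid T)\lesssim Rv/\rho$.

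*Case $\varsigma>v$.* First consider any family of densities $P_z$ whose square roots are absolutely continuous in $z$, with Fisher information $\mathcal J(z)$. Let $Y\sim P_{z_0+c^\top\theta}$. Independence of the signs gives

$$I(\theta;Y)\le\sum_kI(\theta_k;Y\mid\theta_{-k}).$$

Each term is the information about a fair choice between two densities $P$ and $P'$. Bounding relative entropy by $\chi^2$-divergence shows that this information is at most

$$\int\frac{(P-P')^2}{2(P+P')}\le\int\big(\sqrt P-\sqrt{P'}\big)^2 .$$

Write the difference of square roots as the integral of $\partial_z\sqrt{P_z}$ and apply Cauchy–Schwarz. With $z_k:=z_0+c^\top\theta-c_k\theta_k$, this yields

$$I(\theta;Y)\le\sum_k\frac{|c_k|}2\,\mathbb E\int_{z_k-|c_k|}^{z_k+|c_k|}\mathcal J(z)\,dz . \tag{16}$$

Now let $P_z$ be the law of the report on $z+\varsigma\eta$. Then

$$\varsigma^2\mathcal J(z)=\sum_j\frac{(\mathbb E[\eta\mathbf 1_{\{y=j\}}])^2}{P_z(j)}\le1 .$$

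Suppose the nearest threshold is at distance $t\varsigma$ from $z$, with $t\ge1$. The cells not containing $z$ contribute at most $\mathbb E[\eta^2\mathbf 1_{\{|\eta|\ge t\}}]\le3/t^2$. The cell containing $z$ has probability at least $1/2$ and, because $\mathbb E\eta=0$, contributes at most $6/t^2$.

Thus $\varsigma^2\mathcal J\le\min\{1,9/t^2\}$, and $\int\mathcal J\le12R/\varsigma$. Averaging (16) over $z_0=T$ gives $I(\theta;y\mid T)\le12Rv^2/(\rho\varsigma)$. ∎

## Appendix B: Proof of Proposition 1

*Moments of the update.* The $k$th threshold is uniform on the $k$th of $R-1$ equal subintervals of $[-B,B]$. Hence $\mathbb E_Uq(z)=[z]_B$ and $|q(z)-[z]_B|\le\Delta$. Moreover, $|q(z)-q(z')|$ is at most $|z-z'|+\Delta$ and has mean at most $|z-z'|$. Therefore

$$\mathbb E_U\big(q(z)-q(z')\big)^2\le|z-z'|\,(|z-z'|+\Delta).$$

On $[-A,A]$, the function $z\mapsto\mathbb E[z+\varsigma\eta]_B$ has slope in $[1/2,1]$, because $\mathbb P\{|\eta|<1\}>1/2$. The slope is one if $\sigma=0$. Also, $[\tilde p]_A$ lies between $p$ and $\tilde p$, and $\Delta\le4A/R+2\varsigma$. Averaging over $U,\eta,\eta'$ thus gives

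$$\mathbb Ez_t=\kappa(p-\tilde p),\qquad \mathbb Ez_t^2\lesssim(|p-\tilde p|+\varsigma)(|p-\tilde p|+\varsigma+A/R). \tag{17}$$

Here $\kappa\in[1/2,1]$ may depend on $p,\tilde p,\varsigma$, and $\kappa=1$ if $\sigma=0$.

Let $u_t^2:=\mathbb E\|\theta_t-\theta\|^2$. The moment assumptions give $(\mathbb E\|\psi\|^4)^{1/2}\le9D$ and $(\mathbb E\varsigma^4)^{1/4}\lesssim\sigma$. Expand the square in (11), and apply (17) and Hölder's inequality with exponents $2,4,4$, conditionally on $\theta_t$. This gives

$$u_{t+1}^2\le(1-\mu_t)u_t^2+C\mu_t^2D(u_t+\sigma)(u_t+b),\qquad b:=\sigma+A/R . \tag{18}$$

*Initialization.* Oliveira's lower-tail theorem [15, Thm. 1.1] implies the following under the stated assumptions on $\psi$. For a sufficiently large absolute constant $C_0$, the empirical second-moment matrix of $n_0=\lceil C_0D\rceil$ independent copies is at least $I_D/2$ with probability at least $1/2$.

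Condition the first $n_0$ pairs on this event, and let $\theta_0$ be the least-squares fit to the values $q(\hat p_i)$. Then

$$\|\theta_0-\theta\|^2\le\frac2{n_0}\sum_i\big(q(\hat p_i)-p_i\big)^2\le\frac2{n_0}\sum_i(\Delta_i+\varsigma_i|\eta_i|)^2 .$$

Conditioning at most doubles the mean of the right side. Thus $u_0\le\bar u_0:=C_1b$ for an absolute constant $C_1$.

*Step sizes.* Suppose $u_t\le\bar u_t\le\bar u_0$ and $\mu_t\le1$. For a constant $C_2\ge C_1$, (18) gives

$$u_{t+1}^2\le(1-\mu_t)\bar u_t^2+C_2\mu_t^2Db(\bar u_t+\sigma).$$

The induction therefore continues with

$$\mu_t:=\frac{\bar u_t^2}{2C_2Db(\bar u_t+\sigma)}\le\frac12,\qquad \bar u_{t+1}^2:=(1-\mu_t/2)\,\bar u_t^2 .$$

Reducing $\bar u_t$ from $u$ to $u/2$ takes $O(Db(u+\sigma)/u^2)$ steps. Summing over dyadic $u\ge\varepsilon$ gives $O(Db(\varepsilon+\sigma)/\varepsilon^2)$ steps. Adding $n_0$ yields (12). ∎

## Appendix C: Proof of Theorem 2

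### 1) Lower bound

Theorem 1 supplies every lower bound except the wideband one for $s<d/2$. In that case, fix $s'\in(s,d/2)$. Let $h_0$ be a power of two with $h_0\le n^{-1/(s+d)}<2h_0$, and set $\varepsilon:=h_0^s$.

Let $\mathcal Q_j$ be the dyadic cubes of side $2^{-j}h_0$ in $[0,1]^d$. For each such $Q$, let $\tilde\beta_Q$ be a rescaled copy of a fixed smooth function that equals one on $Q$ and vanishes outside the concentric triple $3Q$. Add to (6) the field

$$\Phi(x):=c_1\varepsilon\sum_{j\ge0}2^{-js'}\sum_{Q\in\mathcal Q_j}\zeta_Q\tilde\beta_Q(x).$$

The $\zeta_Q$ are independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$.

Level $j$ has $C^s$ norm $O(c_12^{-j(s'-s)})$. For small $c_1$, it follows that $\|\Phi\|_{C^s}\le1/8$ and $|\Phi|\le\varepsilon$, so the map remains in $\mathcal F$. Since $\int\chi=0$, the field is orthogonal to every $\beta_Q\chi_k$. Hence (7) and (8) still hold.

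Call sensor $i$ *active* if its threshold satisfies $|\tau_i-Z|\le2\varepsilon$. Given the design, this has probability at most $16\varepsilon$. The event $\mathcal E$ that at most $32n\varepsilon$ sensors are active therefore has probability at least $1/2$.

For an active sensor $i$, let $j_i$ be the first level at which the cube $Q_i$ containing $x_i$ has no other active sensor in $3Q_i$. This level is finite almost surely. Given $Z$, the weights, and the thresholds, the locations are still independent and uniform. On $\mathcal E$, the corresponding conditional probabilities satisfy

$$\mathbb P\{j_i>j\}\le32n\varepsilon\,(3\cdot2^{-j}h_0)^d\lesssim2^{-jd}.$$

Because $2s'<d$, the conditional mean of $2^{2s'j_i}$ is $O(1)$.

Let $\mathcal G$ contain $Z$, the design, and all $\zeta_Q$ except the coefficients $\zeta_{Q_i}$ of active sensors. For each value of $\mathcal G$, the information in the reports is at most the information in the unquantized active readings plus the entropies of the inactive reports.

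Put $\bar v_i:=a\|w_i\|_2/\sqrt{K'}$. This bounds $v_i$ by (10), does not involve the locations, and satisfies $\mathbb E\bar v_i^2\lesssim\delta^2/K$.

*Active sensors.* Up to a known shift, reading $i$ equals

$$c_i^\top\theta+c_1\varepsilon2^{-s'j_i}\zeta_{Q_i}.$$

The cubes $Q_i$ are distinct and were selected without looking at $\zeta$. These readings are therefore independent given $(\theta,\mathcal G)$. By (16), reading $i$ carries information $O(\bar v_i^22^{2s'j_i}/\varepsilon^2)$.

On $\mathcal E$, average first over the locations and then over $Z$. The active sensors contribute at most a constant times

$$\sum_i\varepsilon\cdot\frac{\mathbb E\bar v_i^2}{\varepsilon^2}\lesssim\frac{n\delta^2}{K\varepsilon}.$$

*Inactive sensors.* Put $t:=\tau_i-Z$, so that $|t|>2\varepsilon$. The report differs from $\mathbf 1_{\{t<0\}}$ only if $|c_i^\top\theta|\ge|t|/2$. This has conditional probability at most $48v_i^4/t^4$, so the report has entropy $O(v_i^2/t^2)$. Averaging over $Z$ gives $O(v_i^2/\varepsilon)$. The inactive sensors thus also contribute $O(n\delta^2/(K\varepsilon))$.

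Conditioning on $\mathcal E$ costs at most a factor of two. Hence (8) requires

$$\frac{n\delta^2}{K\varepsilon}\gtrsim SK.$$

Substituting $\varepsilon\asymp n^{-s/(s+d)}$ gives $n\gtrsim\delta^{-1-d/s}K^{2(s+d)/(2s+d)}$, as claimed.

### 2) Upper bounds

The following variant of Proposition 1 allows model mismatch and controls a block of coefficients separately.

**Lemma 2.** *Let $R=2$ and $\sigma=0$, and let the triples $(x,w,\psi)$ be independent and identically distributed, with $|p|\le A$ and $\mathbb E\psi\psi^\top=I_D$. Put $\theta:=\mathbb E[p\psi]$, and let a prime denote a fixed block of $D'$ coordinates. Assume the following.*

- *Given $x$, the reading $p$ and the entries of $\psi$ are polynomials of degree at most two in independent uniform signs.*
- *Uniformly in $x$, $\mathbb E[\|\psi\|^2\mid x]\lesssim D$ and $\mathbb E[\|\psi'\|^2\mid x]\lesssim D'$.*
- *$\mathbb E(p-\psi^\top\theta)^2\le A^2\varepsilon^2$ for some $0<\varepsilon\le1$.*

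*Then $O(D/\varepsilon)$ steps of (11) give*

$$\mathbb E\|\hat\theta-\theta\|^2\le A^2\varepsilon^2,\qquad \mathbb E\|\hat\theta'-\theta'\|^2\le\varepsilon^2\max\{\|\theta'\|^2,\ A^2D'/D\}.$$

**Proof:** Rescale so that $A=1$. By (17) with $\kappa=1$, $\mathbb E[z_t\psi\mid\theta_t]=\theta-\theta_t$.

Let $u_t$ and $u_t'$ be the root-mean-square errors of the full vector and of the block. Put $E_t^2:=\mathbb E(p-\tilde p)^2$, which is at most $u_t^2+\varepsilon^2$ by orthogonality. Apply (17), Cauchy–Schwarz, and Bonami's lemma conditionally on $(x,\theta_t)$, and then average. For some $C\ge1$, this gives

$$u_{t+1}'^2\le(1-2\mu_t)u_t'^2+C\mu_t^2D'(E_t+E_t^2). \tag{19}$$

The same inequality holds without primes.

Start at $t_0:=\lceil8CD\rceil$ with $\theta_{t_0}=0$, and use $\mu_t=2/t$. Set $B':=\max\{\|\theta'\|^2,D'/D\}$. We claim that

$$u_t\le t_0/t\quad\text{and}\quad u_t'^2\le B't_0^2/t^2\qquad\text{for }t_0\le t\le\lceil t_0/\varepsilon\rceil.$$

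This holds at $t_0$, since $\|\theta\|\le1$ by Bessel's inequality. If it holds at some $t<t_0/\varepsilon$, then $E_t+E_t^2\le4t_0/t$, and (19) gives

$$u_{t+1}'^2\le B'\frac{t_0^2}{t^2}\Big(1-\frac4t+\frac2t\Big)\le B'\frac{t_0^2}{(t+1)^2}.$$

The same computation with $B'$ replaced by one bounds $u_{t+1}$. Stopping at $t=\lceil t_0/\varepsilon\rceil$ proves the lemma. ∎

Let $\mathcal B_h$ be a cube-by-cube orthonormal basis of the piecewise polynomials of degree less than $\lceil s\rceil$ on cubes of side $h$. It has order $h^{-d}$ elements, and the sum of their squares is $O(h^{-d})$ at every point. Its span approximates $\Gamma(\cdot,f)$ within $O(h^s)$.

*Fixed weights.* For each level-$j$ weight of Sec. IV-C, use the features $\mathcal B_{h_j}$, with $h_j$ a small multiple of $(\delta/\ell_j)^{1/s}$. Since $\|\omega\|_1\lesssim2^{-j/2}$, the mismatch is at most $\varepsilon_j$.

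Let $A_j$ be the relevant range in (14), enlarged by a constant factor if necessary so that $A_j\ge\varepsilon_j$. Lemma 2 estimates the coefficient map within $O(\varepsilon_j)$ from $O(S\ell_j^{d/s}A_j/\varepsilon_j)$ readings.

Summing over all weights with (15) gives $O(SK/\delta)$ for the single-filter scheme. For the differential scheme with $r\ne1$, it gives $O(S(1+K^{1-r})/\delta)=O(S(K+1/\delta))$. The weight $w\equiv1$ alone gives $O(S/\delta)$ for the power map.

*Pseudo-random weights.* Use the filters of Sec. IV-B with $L=2\lceil K\rceil$. Set

$$\varepsilon:=\delta K^{\alpha-2}\in[\delta/\sqrt K,\ \delta].$$

Let $\psi$ have two blocks. The first is $\mathcal B_{h_0}$ with $h_0\asymp\varepsilon^{1/s}$, and it represents $P$ on a fine grid. The second, $\psi'$, consists of the products of the $\xi_k$ with the elements of $\mathcal B_h$, where $h\asymp\delta^{1/s}$.

These features are orthonormal and meet the first two assumptions of Lemma 2. By (13), Parseval's identity, and $\lambda_k^2\le1/L$, the squared mismatch is $O(h_0^{2s}+h^{2s}/L)$. This is at most $\varepsilon^2$ for suitable constants in $h_0$ and $h$. Likewise, $\|\theta'\|^2\le1/L$.

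The dimensions satisfy

$$D'\asymp SK,\qquad D\asymp SK+SK^{(2-\alpha)d/s}\asymp SK^{2\alpha-2},$$

where the last relation holds in both cases of the definition of $\alpha$. Thus $D'/D\asymp K^{3-2\alpha}\ge1/K$. With $O(D/\varepsilon)=O(SK^\alpha/\delta)$ readings, Lemma 2 estimates $P$ within $O(\delta)$ and gives

$$\mathbb E\|\hat\theta'-\theta'\|^2\lesssim\varepsilon^2K^{3-2\alpha}=\delta^2/K .$$

Dividing by $\lambda_k$ for $k\le L$ multiplies this squared error by at most $2L$. Spatial projection and Fourier truncation add $O(\delta^2)$. The resulting PSD estimate has mean-square error $O(\delta^2)$, and rescaling $\delta$ completes the proof. ∎
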